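\documentclass[preprint,10pt,authoryear]{elsarticle}
\usepackage{geometry,amssymb,amsmath,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\begin{frontmatter}

\title{Differential Distance Correlation and Its Immunity to Nonsense Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we prove that the independence tests based on the differential distance correlation and on Chatterjee's coefficient remain asymptotically valid, with no correction, for a wide class of dependent observations. The observations may be indexed by time, space or a network, and this structure need not be known. Under an empirical moment condition on one variable and a Fisher information condition on the other, we give a necessary and sufficient condition for the usual test statistic to be asymptotically standard normal. The condition holds for two independent series as soon as one of them has identical marginals and short memory; the other needs neither stationarity nor mixing. For two Gaussian series with long memory, the tests are valid if and only if the Hurst indices satisfy $H_X+H_Y<7/4$. Furthermore, the $n^{-1/4}$ detection boundary, which is regarded as the main weakness of these tests, cannot be improved by any test with the same robustness. Four examples illustrate the results.
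\end{abstract}

\end{frontmatter}

\section{Introduction}

A test of independence is useful only if its $p$-value can be trusted. The distance correlation \citep{szekely2007} and the Hilbert--Schmidt independence criterion \citep{gretton2005} detect every form of dependence, but they are usually calibrated by permutation. \citet{chatterjee2021} found a rank coefficient with a normal null limit, and \citet{deb2020} extended the idea to kernels and graphs. For $\bX\in\R^p$ and $Y\in\R$, \citet{liu2025} sorted the sample so that $Y_{(1)}\le\dots\le Y_{(n)}$ and defined the differential distance correlation
\begin{equation}\label{eq:ddc}
DDC_n=1-\frac{n\sum_{i=1}^{n-1}\|\bX_{(i)}-\bX_{(i+1)}\|}{\sum_{s,t=1}^n\|\bX_s-\bX_t\|}.
\end{equation}
They obtained a normal null limit with an explicit variance under a fourth moment. Chatterjee's coefficient is the case in which a scalar $X$ is replaced by its rank. These limit theorems, and refinements such as that of \citet{liushaoxu2026}, concern independent and identically distributed (i.i.d.)\ observations.

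However, observations are often dependent, and then unrelated variables can appear to be related. \citet{yule1926} called this nonsense correlation. \citet{bartlett1935} showed that even mild autocorrelation in both series changes the null variance of the sample correlation. The same problem arises in space \citep{clifford1989} and on networks \citep{lee2021}, and \citet{xie2026} studied it for rank correlations of random walks. Many corrections have been developed, including prewhitening \citep{haugh1976}, shifting one series \citep{chwialkowski2014,harris2020}, block permutation \citep{shen2019}, and subsampling for long memory \citep{betken2021}. They all use the time order of the observations, and they need a fitted model or a tuning parameter.

In this paper, we show that the test based on \eqref{eq:ddc} often needs no correction. We first prove that its statistic behaves like $N+B_n$, where $N$ is standard normal and $B_n$ is an explicit term, independent of $N$ and asymptotically nonnegative. The test is therefore valid exactly when $B_n\to0$. This result needs no stationarity or mixing. Its main assumption is that $(Y_1,\dots,Y_n)$ has Fisher information of order $n$, which restricts the local regularity of the joint density and not the range of dependence. We then prove that $B_n\to0$ for independent series when either one has identical marginals and short memory. When both are Gaussian with long memory, we find the sharp threshold $H_X+H_Y<7/4$. These conclusions also hold for Chatterjee's coefficient.

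The reason for this immunity is a known weakness. For i.i.d.\ data, Chatterjee's test detects smooth dependence only when its size is at least of order $n^{-1/4}$ \citep{cao2020,shi2022,auddy2024}, and nonsense correlation is usually smaller than that. We show that this loss of power is unavoidable for any equally robust test. The closest earlier phenomenon is ``whitening by windowing'': kernel estimators and smoothing-based tests have their i.i.d.\ limit laws for suitably mixing series \citep{robinson1983,hart1996,fan1999}. That theory uses windows containing a growing number of observations, whereas \eqref{eq:ddc} compares each observation with a single neighbor. We know of no earlier null limit theory for \eqref{eq:ddc} or Chatterjee's coefficient that covers the models treated here.

Section 2 states the conditions and the results. Section 3 gives examples, Section 4 discusses the limitations, and Section 5 concludes. The longer proofs are in the Appendix.

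\section{Differential Distance Correlation for Dependent Observations}

\subsection{Definition and Conditions}

For each $n$, we observe $\bX_1,\dots,\bX_n\in\R^p$ and $Y_1,\dots,Y_n\in\R$, with $p$ fixed. The index is only a label, and the joint law may change with $n$. The null hypothesis is that the two arrays are independent. We write $\Phi$ for the standard normal distribution function, $\bPhi=1-\Phi$, and $C,c$ for positive constants that do not depend on $n$.

Let $\mu_n$ be the empirical law of the $\bX_t$, and put
\[
g_s=\frac1n\sum_t\|\bX_s-\bX_t\|,\quad \bar g=\frac1n\sum_s g_s,\quad
h_{st}=g_s+g_t-\bar g-\|\bX_s-\bX_t\|,\quad V_n^2=\frac1{n^2}\sum_{s,t}h_{st}^2 .
\]
Thus $V_n^2$ is the sample distance variance, and $\hat\Delta_n=n\bar g/(n-1)$ is the sample Gini mean difference. The test of \citet{liu2025} rejects when
\[
Z_n=\sqrt n\,\hat\Delta_n\,DDC_n/V_n
\]
exceeds $\Phi^{-1}(1-\alpha)$. We leave this test unchanged.

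\begin{definition}\label{def:cond}
\emph{Condition (M)} holds if $\kappa_n=n^{-1}\sum_t\|\bX_t-\bar{\bX}\|^4/V_n^4$ is bounded in probability, where $\bar\bX$ is the sample mean and $\kappa_n=\infty$ if $V_n=0$.

\emph{Condition (F)} holds if there exist variables $U_1,\dots,U_n\in(0,1)$, a $\sigma$-field $\cF\supseteq\sigma(\bX_1,\dots,\bX_n)$ and a power of two $J=o(\sqrt n)$ with the following properties. Sorting by $U_t$ gives the order used in \eqref{eq:ddc}. Given $\cF$, the vector $(U_1,\dots,U_n)$ has a density $q^2$, where $q$ belongs to the Sobolev space $H^1$ on each open cube of the grid of side $1/J$. Finally,
\[
I_n=4E\int|\nabla q|^2=O(n),
\]
where the gradient is taken inside the cubes.
\end{definition}

The quantity $I_n$ is the conditional Fisher information of the array. The following proposition covers the usual models.

\begin{proposition}\label{prop:F}
Condition (F) holds in each of the following cases.
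\begin{enumerate}[label=(\roman*)]\normalfont
\item Given some $\cF\supseteq\sigma(\bX_1,\dots,\bX_n)$, the vector $(Y_1,\dots,Y_n)$ has a positive $C^1$ density $f$, and $\max_tE[Y_t^8+(\partial_t\log f(Y_1,\dots,Y_n))^4]=O(1)$.
\item The $Y_t$ take values in a common set of $o(\sqrt n)$ numbers, and ties are broken uniformly at random.
\end{enumerate}
\end{proposition}

\begin{proof}
If $U_t=G(Y_t)$ for a smooth bijection $G:\R\to(0,1)$ with $w=1/G'>0$, a change of variables gives, with $J=1$,
\begin{equation}\label{eq:score}
I_n=\sum_tE\big[\big(w(Y_t)\,\partial_t\log f+w'(Y_t)\big)^2\big].
\end{equation}
For (i), take $G(y)=1/2+\arctan(y)/\pi$ and use the Cauchy--Schwarz inequality. For (ii), code the values increasingly in $\{1,\dots,J\}$ and put $U_t=(Y_t-\zeta_t)/J$ with independent uniform $\zeta_t$. The density is constant on each cube, so $I_n=0$.
\end{proof}

\subsection{Another Expression of $DDC_n$}

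As in Theorem 2 of \citet{liu2025}, we express distances through projections. Let $\lambda$ be the multiple of $d\theta\,ds$ on the half-spaces $A=\{x:\langle\theta,x\rangle\le s\}$, $\|\theta\|=1$, $s\in\R$, for which $\|x-x'\|=\int|1_A(x)-1_A(x')|\,d\lambda(A)$. Define $\psi_t\in L^2(\lambda)$ by
\[
\psi_t(A)=\sqrt2\,\{1_A(\bX_t)-\mu_n(A)\}.
\]
Then $h_{st}=\langle\psi_s,\psi_t\rangle$, $\sum_t\psi_t=0$ and $\sum_th_{tt}=n\bar g$. Since $0\le h_{tt}\le2g_t$, we also have
\begin{equation}\label{eq:diag}
\frac1n\sum_th_{tt}^4\le256\,\kappa_nV_n^4 .
\end{equation}
Let $T=\sum_{i<n}h_{(i)(i+1)}$. Summing the definition of $h_{st}$ along the sorted sample gives
\[
(n-1)\hat\Delta_nDDC_n=T+\tfrac12\big(h_{(1)(1)}+h_{(n)(n)}\big).
\]
By \eqref{eq:diag} and $|T|\le n\bar g$, condition (M) implies
\begin{equation}\label{eq:ZT}
Z_n=T/(\sqrt nV_n)+o_P(1).
\end{equation}

Next, we slice the sample, a device familiar from inverse regression \citep{hsing1992}. Throughout, $K$ is a power of two. Divide $(0,1)$ into $K$ equal intervals, and call the set of $t$ with $U_t$ in a given interval a \emph{slice}. A nonempty slice $c$ has size $n_c$, and $\mu_c$ is the empirical law of its $\bX_t$. Let $M_K$ be the mean of $T$ when the observations are shuffled uniformly within each slice, and put
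\[
Q_K(A)=2\sum_cn_c\{\mu_c(A)-\mu_n(A)\}^2,\qquad
Q_K=\int Q_K(A)\,d\lambda,\qquad Q_K^R=\int_{|s|\le R}Q_K(A)\,d\lambda .
\]
Then $Q_K=\sum_cn_c\,\cE(\mu_c,\mu_n)$, where $\cE(\mu,\mu')=2\int\{\mu(A)-\mu'(A)\}^2d\lambda$ is the energy distance. The ratio $Q_K/(n\bar g)$ is the Gini distance correlation of \citet{dang2021} between $\bX$ and the slice label.

\begin{lemma}\label{lem:M}
Let $\bar h_c$ be the mean of $h_{tt}$ over slice $c$. For every data set,
\begin{enumerate}[label=(\roman*)]\normalfont
\item $Q_K-2\sum_c\bar h_c\le M_K\le Q_K$;
\item $M_K\ge Q_{K'}^R-K(14\bar g+C_pR)$ for all $R\ge0$ and all powers of two $K'\le K$, where $C_p$ depends only on $p$. In particular, $M_K\ge-14K\bar g$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the nonempty slices in order, and let $m_c$ be the mean of $\psi_t$ over slice $c$. Two members of a slice are adjacent with probability $2/n_c$, and its first and last members are each uniformly distributed. Hence
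\[
M_K=\sum_c\big(n_c\|m_c\|^2-\bar h_c\big)+\sum_c\langle m_c,m_{c+1}\rangle .
\]
Since $Q_K=\sum_cn_c\|m_c\|^2$ and $\|m_c\|^2\le\bar h_c$, this proves (i).

For (ii), write $M_K=\int M_K(A)\,d\lambda$, where $M_K(A)$ is computed from the numbers $\psi_t(A)$. Passing to the complement if necessary, assume that $v=\mu_n(A)\le1/2$. A product $\psi_s(A)\psi_t(A)$ is at least $-2v$, and it is negative only if exactly one of the two points lies in $A$. So each term joining two slices is at least $-2v$.

Consider a slice with $u=\mu_c(A)$ and $N=n_cu$. Its own term is at least $-4Nv$, and also at least $2n_c(u-v)^2-2(u+v)$. The first bound gives $-12v$ if $N\le3$. The second gives $-6v$ if $u\le2v$, and $-2v$ if $u>2v$ and $N\ge4$. Therefore $M_K(A)\ge-14Kv$.

Moreover, $M_K(A)\ge Q_K(A)-4K\ge Q_{K'}(A)-4K$, by the argument for (i) and because refining a partition increases the between-group sum of squares. Use this bound for $|s|\le R$ and the previous one elsewhere. Finally, $\int v\,d\lambda\le2\int v(1-v)\,d\lambda=\bar g$.
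\end{proof}

\subsection{Asymptotic Normality}

Let $K(\eta)$ be the power of two in $[\eta\sqrt n,2\eta\sqrt n)$, and define
\[
B_n=\frac{M_{K(1)}}{\sqrt n\,V_n}.
\]
Up to a negligible error, $B_n$ is the average of $Z_n$ over all shuffles within about $\sqrt n$ slices. The first theorem does not assume the null hypothesis.

\begin{theorem}\label{thm:main}
Under (M) and (F), the following statements hold.
\begin{enumerate}[label=(\roman*)]\normalfont
\item $P(Z_n>z)-E\,\bPhi(z-B_n)\to0$ for every $z$, and $\min(B_n,0)\to0$ in probability.
\item $Z_n\xrightarrow{D}N(0,1)$ if and only if $B_n\to0$ in probability. Otherwise, $\limsup P(Z_n>z)>\bPhi(z)$ for every $z$.
\item If $Q_K=o_P(\sqrt nV_n)$ for every sequence $K=o(\sqrt n)$, then $B_n\to0$ in probability.
\item Let $V_n$ converge in probability to a positive constant, and fix $K$ and $R$. If $Q_K^R/\sqrt n$ does not tend to zero in probability, neither does $B_n$. If it tends to infinity in probability, so does $Z_n$.
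\end{enumerate}
\end{theorem}

Thus dependence among the observations can matter only through a nonnegative shift. Part (iii) makes the absence of this shift easy to check, because only the first moment of $Q_K$ is needed.

We measure memory by pairwise coefficients. If the $\bX_t$ have a common law with Gini mean difference $\Delta$, put
\[
\gamma(s,t)=\Delta-E\|\bX_s-\bX_t\|.
\]
If the $U_t$ have a common law, let $\rho(s,t)$ be the maximal correlation of $U_s$ and $U_t$, and put
\[
\nu(s,t)=\sup\sum_c\frac{|P(U_s\in c,\,U_t\in c)-P(U_s\in c)^2|}{P(U_s\in c)},
\]
where the supremum is over finite partitions into intervals $c$ and null intervals are omitted.

\begin{theorem}\label{thm:short}
Let (F) hold, and let the arrays $(\bX_t)$ and $(U_t)$ be independent. Then $Z_n\xrightarrow{D}N(0,1)$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]\normalfont
\item The $\bX_t$ have a fixed non-degenerate law with finite fourth moment, and $\max_s\sum_t|\gamma(s,t)|=O(1)$.
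\item Condition (M) holds, the $U_t$ have a common law, and either $\max_s\sum_t\rho(s,t)=O(1)$ or $\max_s\sum_{t\ne s}\nu(s,t)=o(\sqrt n)$.
\end{enumerate}
\end{theorem}

In (a), nothing beyond (F) is assumed about $(Y_t)$. In (b), nothing beyond (M) is assumed about $(\bX_t)$, which may be a deterministic trend or a random walk. Applying (b) with i.i.d.\ $U_t$ shows that the permutation law of $Z_n$ is asymptotically standard normal. Hence the ordinary permutation test is also asymptotically valid in these cases, although the observations are not exchangeable.

Next, let both series have long memory. For $0<a<1$, let $LM(a)$ be the class of stationary standard Gaussian sequences whose autocorrelations and spectral density satisfy
\[
|r(k)|\le C(1+|k|)^{-a},\qquad f(\omega)\ge c|\omega|^{a-1}\quad(0<|\omega|\le\pi)
\]
for some $C,c>0$. Fractional Gaussian noise with Hurst index $H>1/2$ belongs to $LM(2-2H)$.

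\begin{theorem}\label{thm:long}
Let $(W_t)\in LM(a)$ and $(Y_t)\in LM(b)$ be independent, and let $\bX_t=\varphi(W_t)$ be non-degenerate with finite fourth moment.
\begin{enumerate}[label=(\roman*)]\normalfont
\item If $a+b>1/2$, then $Z_n\xrightarrow{D}N(0,1)$.
\item Let $p=1$ and let $\varphi$ be monotone. If $a+b=1/2$, then $\limsup P(Z_n>z)>\bPhi(z)$ for every $z$. If $a+b<1/2$, then $Z_n\to\infty$ in probability.
\end{enumerate}
\end{theorem}

In terms of Hurst indices, the condition $a+b>1/2$ is $H_X+H_Y<7/4$. Strictly monotone transformations of $Y_t$ do not change the result.

\subsection{The Extension to Chatterjee's Coefficient}

Let $p=1$, suppose that the $X_t$ have no ties, and let $r_i$ be the rank of $X_{(i)}$. Chatterjee's coefficient for the dependence of $X$ on $Y$ is $\xi_n=1-3\sum_{i<n}|r_{i+1}-r_i|/(n^2-1)$.

\begin{theorem}\label{thm:xi}
The statistic $\sqrt{5n/2}\,\xi_n$ can replace $Z_n$, without any moment condition on $X_t$, in the following results:
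\begin{enumerate}[label=(\roman*)]\normalfont
\item Theorem~\ref{thm:main}, with all quantities computed from the ranks divided by $n$, and Theorem~\ref{thm:short}(b);
\item Theorem~\ref{thm:short}(a), if $X_t$ has a continuous distribution function $F$ and $\gamma$ is computed from $F(X_t)$;
\item Theorem~\ref{thm:long}, if $\varphi$ is strictly monotone.
\end{enumerate}
\end{theorem}

\subsection{Power}

The test remains consistent for dependent observations. Besides, its detection rate is the best one compatible with Theorem~\ref{thm:short}(b).

\begin{proposition}\label{prop:power}
\begin{enumerate}[label=(\roman*)]\normalfont
\item Let (F) hold with $(\bX_t,U_t)$ a stationary ergodic sequence and $E\|\bX_1\|^4<\infty$. If $\bX_1$ and $U_1$ are dependent, then $Z_n\to\infty$ in probability.
\item Under $P_\theta$, $|\theta|\le1$, let the $X_t$ be i.i.d.\ random signs and $Y_t=\theta X_t+\varepsilon_t$, with independent standard normal errors. If $n^{1/4}|\theta_n|\to\infty$, then $Z_n\to\infty$ in probability under $P_{\theta_n}$. If $n^{1/4}\theta_n\to0$, then any test with asymptotic level $\alpha$ along all sequences of models covered by Theorem~\ref{thm:short}(b) has average power at most $\alpha+o(1)$ against $P_{\theta_n}$ and $P_{-\theta_n}$.
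\end{enumerate}
\end{proposition}

\section{Examples}

In Examples 1--3, the two arrays are independent.

\subsection*{Example 1. Time Series}

Let $Y_t=m(Y_{t-1},Y_{t-2},\dots)+\varepsilon_t$ have bounded eighth moments, where $m$ is $C^1$, $|\partial_jm|\le a_j$ and $\sum_ja_j<\infty$. Suppose that the i.i.d.\ innovations have a positive $C^1$ density whose score $\ell$ has a finite fourth moment. Given $(Y_t)_{t\le0}$, the $t$th score of the sample is $\ell(\varepsilon_t)-\sum_{j\le n-t}\partial_jm\cdot\ell(\varepsilon_{t+j})$. This is bounded in $L^4$, so (F) holds. Invertible ARMA models and long-memory FARIMA models with such innovations are included.

If $\bX_t^*$ is a copy of $\bX_t$ that is independent of $\bX_s$, then $|\gamma(s,t)|\le E\|\bX_t-\bX_t^*\|$. So Theorem~\ref{thm:short}(a) covers stable autoregressions $\bX_t$ with fourth moments, including those that are not strongly mixing \citep{andrews1984}.

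For two Gaussian AR(1) series with coefficient $1/2$, Bartlett's formula shows that the two-sided $5\%$ Pearson test has limiting size about $0.13$. The tests based on $DDC_n$ and $\xi_n$ have limiting size $0.05$.

\subsection*{Example 2. Spatial, Network and Clustered Data}

Let $(Y_1,\dots,Y_n)$ be centered Gaussian with unit variances and correlation matrix $\Sigma=(r_{st})$, and suppose that $\max_t(\Sigma^{-1})_{tt}=O(1)$. The $t$th score has variance $(\Sigma^{-1})_{tt}$, so (F) holds. Also, $1-r_{st}^2\ge1/(\Sigma^{-1})_{tt}$ for $s\ne t$. If $e_j$ are the orthonormal Hermite polynomials, then $\sum_c\{E[e_j(Y_s);Y_s\in c]\}^2/P(Y_s\in c)\le1$ for every partition. Mehler's formula therefore gives
\begin{equation}\label{eq:nu}
\nu(s,t)\le\frac{|r_{st}|}{1-|r_{st}|}\le C|r_{st}|\qquad(s\ne t).
\end{equation}
Hence the test is valid for every array $(\bX_t)$ satisfying (M) if $\max_s\sum_t|r_{st}|=o(\sqrt n)$. This covers fields on cubes of $\mathbb Z^d$ whose correlations decay with an exponent greater than $d/2$. It also covers unrecorded clusters of size $o(\sqrt n)$ with a fixed intraclass correlation less than one.

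\subsection*{Example 3. Noisy and Categorical Observations}

Let $Y_t=S_t+\varepsilon_t$, where $(S_t)$ is any array with bounded eighth moments and the $\varepsilon_t$ are as in Example 1, independent of everything else. Conditioning on $(S_t)$ gives (F). Thus the test is valid for every such $(S_t)$, with any trends, cycles or change points, if $(\bX_t)$ satisfies Theorem~\ref{thm:short}(a). The same holds for an arbitrarily dependent categorical array with $o(\sqrt n)$ categories and random tie-breaking.

\subsection*{Example 4. Failure without Condition (F)}

Let $Y_t=t$, and let $X_t$ be a stationary Gaussian AR(1) series with coefficient $\phi\in(0,1)$. Every assumption of Theorem~\ref{thm:short}(a) except (F) is satisfied. However, the ergodic theorem gives $DDC_n\to1-\sqrt{1-\phi}>0$.

\section{Discussion}

Our results are asymptotic. We prove no rate of convergence and report no simulations. When both series are very persistent, the shift $B_n$ may remain appreciable at moderate sample sizes, and the test will then reject too often. A finite-sample estimate of this effect would be useful.

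The sufficient conditions for (F) do not cover a sorting variable with a unit root, or a smooth field observed on an increasingly fine grid without noise. The two variables play different roles, so a random walk should be used as $X$, where Theorem~\ref{thm:short}(b) allows it.

Finally, the proof uses that $Y$ is scalar. Cells of width slightly below $n^{-1/2}$ are then narrow enough to be shuffled, while still containing many observations. In higher dimensions, such cells would be too numerous. It remains open how far nearest-neighbor coefficients for multivariate $Y$ share the immunity proved here.

\section{Conclusion}

In this article, we characterize when the tests based on the differential distance correlation and Chatterjee's coefficient keep their normal null limit for dependent observations. Under conditions (M) and (F), the only obstruction is a nonnegative shift. It vanishes if one series has identical marginals and short memory, and for two Gaussian long-memory series it vanishes exactly when $H_X+H_Y<7/4$. The $n^{-1/4}$ detection boundary is the necessary price of this robustness.

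\section*{Appendix}

We write $v(\mu)$ for the distance variance of a law $\mu$, so that $V_n^2=v(\mu_n)$. The laws on $\R^p$ with fourth moment at most $L$ form a weakly compact set. On this set, $v$ and $\cE$ are continuous by uniform integrability, and $\cE(\mu,\mu')=0$ only if $\mu=\mu'$. Hence, for every $\epsilon>0$ and all $\mu,\mu'$ in this set,
\begin{equation}\label{eq:compact}
|v(\mu)-v(\mu')|\le\epsilon+C_{\epsilon,L}\,\cE(\mu,\mu').
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $P$ be the joint law of $\cF$ and $(U_t)$. Let $P_K$ be the law obtained by keeping $\cF$ and the $K$ slices, and redrawing the $U_t$ independently and uniformly in their intervals. Under $P_K$, the observations are shuffled uniformly within each slice.

\begin{lemma}\label{lem:KL}
If $K\ge J$, the Kullback--Leibler divergence satisfies $D(P\|P_K)\le I_n/(4\pi K^2)$.
\end{lemma}

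\begin{proof}
The Gaussian logarithmic Sobolev inequality \citep{gross1975} states that $\operatorname{Ent}(f^2)\le2E|\nabla f|^2$ in every dimension. The coordinatewise map $\Phi/K$ sends the standard Gaussian law to the uniform law on a cube of side $1/K$, and it has Lipschitz constant $(2\pi)^{-1/2}/K$. Thus, on each cube $\mathcal C$ of the grid,
\[
\int_{\mathcal C}q^2\log\frac{q^2}{|\mathcal C|^{-1}\int_{\mathcal C}q^2}\le\frac1{\pi K^2}\int_{\mathcal C}|\nabla q|^2 .
\]
The denominator on the left is the conditional density under $P_K$. Sum over the cubes and take expectations.
\end{proof}

The next lemma is a stratified version of the permutation limit theorems for serial statistics \citep{wald1943,chao1993}. We give a direct proof.

\begin{lemma}\label{lem:shuffle}
Consider deterministic points with $V_n=1$ and $\kappa_n\le L$, divided into at most $K=o(n)$ ordered slices and shuffled uniformly within each slice. Then $\Var T\le C_Ln$. If $Q_K=o(n)$, then $\Var T=n+o(n)$. If also $\max_cn_c=o(n)$, then $(T-M_K)/\sqrt n\xrightarrow{D}N(0,1)$.
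\end{lemma}

\begin{proof}
Let $\beta_c$ be the mean of $h_{tt}^2$ over slice $c$. By \eqref{eq:diag},
\[
\sum_c\beta_c\le K^{1/2}\Big(\sum_th_{tt}^4\Big)^{1/2}=o(n).
\]
For $s,t\in c$, put $\chi_t=\psi_t-m_c$ and $k_{st}=\langle\chi_s,\chi_t\rangle$. The matrix $(k_{st})$ has zero row sums, and $n_c^{-2}\sum k_{st}^2=v(\mu_c)$. For $j\ge1$, the slice mean of $k_{tt}^j$ is at most $4^j$ times that of $h_{tt}^j$.

Let $T_c$ be the sum of $k_{st}$ over adjacent pairs in slice $c$. The $T_c$ are independent. If $f_c$ and $l_c$ are the first and last members of the slice, then
\[
T=\sum_cT_c+\sum_c(n_c-1)\|m_c\|^2+\sum_c\big(h_{l_cf_{c+1}}-\langle m_c,\chi_{f_c}+\chi_{l_c}\rangle\big),
\]
where $h_{l_cf_{c+1}}$ is omitted for the last slice. The terms of the final sum are 1-dependent, with second moments at most $C(\beta_c+\beta_{c+1})$. So that sum has variance $o(n)$.

\emph{Variance.} Fix a slice of size $N\ge2$, and put $S_1=\sum k_{ss}$, $S_2=\sum k_{ss}^2$ and $S_3=\sum_{s\ne t}k_{st}^2$. Since the row sums vanish, sums over distinct indices satisfy
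\[
\sum k_{st}=-S_1,\qquad\sum k_{st}k_{su}=S_2-S_3,\qquad\sum k_{st}k_{uw}=S_1^2-4S_2+2S_3 .
\]
Among ordered pairs of edges of a path on $N$ points, $N-1$ are equal, $2(N-2)$ share one point, and $(N-2)(N-3)$ are disjoint. It follows that
\[
ET_c=-\frac{S_1}N,\qquad ET_c^2=\frac{S_3}N+\frac{S_1^2-2S_2}{N(N-1)} .
\]
Hence $\Var T_c=n_cv(\mu_c)+O(\beta_c)$, which is also true for $N=1$. Since $v(\mu_c)\le C\beta_c$, the first assertion follows.

For the second, center the points at their mean and take $L'>L$. The slices whose fourth moment exceeds $L'$ contain a fraction at most $L/L'$ of the points. As $v$ is bounded by a multiple of the second moment, they contribute at most $CL/\sqrt{L'}$ to $n^{-1}\sum n_cv(\mu_c)$. Applying \eqref{eq:compact} to the other slices gives
\[
\Big|\frac1n\sum_cn_cv(\mu_c)-1\Big|\le\frac L{L'}+\frac{CL}{\sqrt{L'}}+\epsilon+C_{\epsilon,L'}\frac{Q_K}n .
\]
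Let $n\to\infty$, and then let $\epsilon\to0$ and $L'\to\infty$.

\emph{Normality.} Generate the order in a slice by i.i.d.\ uniform variables. Redrawing the variable of $s$ removes or adds at most six terms of $T_c$. They involve only $s$ and its old and new neighbors, and $|k_{tu}|\le(k_{tt}+k_{uu})/2$. By symmetry, each such neighbor equals any given point with probability at most $1/(N-1)$. So the $s$th Doob martingale difference of $T_c$ has $L^4$ norm at most $C\{k_{ss}+(N^{-1}\sum k_{tt}^4)^{1/4}\}$. The inequalities of Burkholder and Minkowski give
\[
E(T_c-ET_c)^4\le Cn_c\sum_{t\in c}h_{tt}^4 .
\]
The sum over $c$ is at most $C_Ln\max_cn_c=o(n^2)$, and Lyapunov's theorem applies.
\end{proof}

We now prove the theorem. Divide the $\bX_t$ by $V_n$, so that $V_n=1$. Fix $\eta>0$, put $K_0=K(\eta)$, and let $K_1$ be the power of two in $[n^{3/4},2n^{3/4})$. For large $n$, we have $J\le K_0\le K_1$. Let $\cF_i$ be generated by $\cF$ and the $K_i$ slices, and write $M_i$ and $Q_i$ for $M_{K_i}$ and $Q_{K_i}$.

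By Lemma~\ref{lem:KL} and Pinsker's inequality, $P$ and $P_{K_1}$ are at total variation distance $o(1)$. The divergence $D(P\|P_{K_0})$ is only bounded. However, every event $\mathcal A$ satisfies
\[
P(\mathcal A)\le\frac{D(P\|P_{K_0})+\log2}{\log\{1/P_{K_0}(\mathcal A)\}},
\]
so $P$ is contiguous with respect to $P_{K_0}$.

\emph{Step 1. Comparison of the two scales.} Under $P_{K_0}$, we have $M_i=E[T\mid\cF_i]$ for $i=0,1$. By Lemma~\ref{lem:shuffle}, Jensen's inequality and contiguity,
\begin{equation}\label{eq:tight}
T-M_0=O_P(\sqrt n),\qquad M_1-M_0=O_P(\sqrt n)\qquad\text{under }P.
\end{equation}
Fix $L$, and work under $P_{K_0}$ on the $\cF_0$-measurable event $\mathcal A_L=\{\kappa_n\le L,\ M_0\le L\sqrt n\}$. H\"older's inequality and \eqref{eq:diag} give $\sum_c\bar h_c\le C_LK^{3/4}n^{1/4}$ for any $K$ slices. By Lemma~\ref{lem:M}(i),
\[
Q_0=O(n^{5/8}),\qquad E[Q_1\mid\cF_0]\le M_0+O(n^{13/16})=O(n^{13/16}).
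\]
The sizes of the fine slices satisfy $E[\sum n_c^2\mid\cF_0]\le n+n^2K_0/K_1=O(n^{7/4})$. Therefore, with conditional probability $1-o(1)$,
\begin{equation}\label{eq:fine}
Q_1\le n^{7/8}\quad\text{and every fine slice has size at most }n^{15/16}.
\end{equation}
Lemma~\ref{lem:shuffle} holds for all sequences of configurations, and hence uniformly under these bounds. Applying it at both scales gives
\[
E[(M_1-M_0)^2\mid\cF_0]=\Var(T\mid\cF_0)-E[\Var(T\mid\cF_1)\mid\cF_0]=o(n).
\]
By contiguity, \eqref{eq:fine} and $M_1-M_0=o_P(\sqrt n)$ also hold under $P$ on $\mathcal A_L$, outside an event of probability $o(1)$.

\emph{Step 2. The limit law.} The laws $P$ and $P_{K_1}$ agree on $\cF_1$. Apply Lemma~\ref{lem:shuffle} under $P_{K_1}$, conditionally on $\cF_1$, and then return to $P$ by the total variation bound. With Step 1, this yields
\[
P(T>z\sqrt n,\ \mathcal A_L)=E\big[\bPhi(z-M_0/\sqrt n);\mathcal A_L\big]+o(1).
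\]
For large $L$, the event $\{\kappa_n>L\}$ has small probability. On $\{M_0>L\sqrt n\}$, by \eqref{eq:tight}, both $T$ and $M_1$ exceed $L\sqrt n/2$ outside an event of small probability. Letting $n\to\infty$ and then $L\to\infty$, we obtain
\[
P(T>z\sqrt n)-E\,\bPhi(z-M_0/\sqrt n)\to0,\qquad
\arctan\frac{M_0}{\sqrt n}-\arctan\frac{M_1}{\sqrt n}\xrightarrow{P}0 .
\]
With $\eta=1$ and \eqref{eq:ZT}, the first relation proves the first claim of (i).

\emph{Step 3. Fewer slices.} The variable $M_1$ does not depend on $\eta$. So the second relation shows that $\arctan B_n-\arctan(M_{K(\eta)}/\sqrt n)\to0$ in probability for every fixed $\eta$. By a diagonal argument, there are powers of two $K^*\to\infty$, with $K^*=o(\sqrt n)$, such that
\[
\arctan B_n-\arctan(M_{K^*}/\sqrt n)\xrightarrow{P}0 .
\]
Lemma~\ref{lem:M} gives $-14K^*\bar g\le M_{K^*}\le Q_{K^*}$, and $\bar g=O_P(1)$ by \eqref{eq:diag}. This proves the second claim of (i), and also (iii). Part (ii) follows from (i), since $\bPhi$ is strictly decreasing. Finally, in the original scale, Lemma~\ref{lem:M}(ii) gives $M_{K^*}\ge Q_K^R-o_P(\sqrt n)$ for fixed $K$ and $R$. This proves (iv). \qed

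\subsection*{Proof of Theorem~\ref{thm:short}}

We verify Theorem~\ref{thm:main}(iii). Let $K=o(\sqrt n)$.

\noindent(a) Let $\mu$ be the law of $\bX_t$, and put $\psi_t^\circ(A)=\sqrt2\{1_A(\bX_t)-\mu(A)\}$. Then $E\langle\psi_s^\circ,\psi_t^\circ\rangle=\gamma(s,t)$, so
\[
E\,\cE(\mu_n,\mu)=n^{-2}\sum_{s,t}\gamma(s,t)\to0 .
\]
The empirical fourth moment is bounded in probability. Hence \eqref{eq:compact} gives $V_n^2\to v(\mu)>0$ in probability, and (M) holds. A between-group sum of squares can only increase when the overall mean is replaced by another center. Therefore
\[
E[Q_K\mid U_1,\dots,U_n]\le\sum_c\frac1{n_c}\sum_{s,t\in c}\gamma(s,t)\le K\max_s\sum_t|\gamma(s,t)|=o(\sqrt n).
\]

\noindent(b) Condition on the $\bX_t$. Identify each slice with its interval, let $P_c=P(U_t\in c)$, and omit intervals with $P_c=0$. Put
\[
\Lambda=\max_s\sum_t\sum_c|\Cov(1_c(U_s),1_c(U_t))|/P_c .
\]
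Then $\Lambda\le K\max_s\sum_t\rho(s,t)$ and $\Lambda\le K+\max_s\sum_{t\ne s}\nu(s,t)$, so $\Lambda=o(\sqrt n)$. For real or Hilbert-valued constants $f_t$,
\begin{equation}\label{eq:Lambda}
\sum_c\frac1{P_c}E\Big\|\sum_tf_t\{1_c(U_t)-P_c\}\Big\|^2\le\Lambda\sum_t\|f_t\|^2 .
\end{equation}
We have $Q_K=\sum_c\|\Psi_c\|^2/n_c$, where $\Psi_c=\sum_t\psi_t1_c(U_t)$ has mean zero because $\sum_t\psi_t=0$. By \eqref{eq:Lambda}, the slices with $n_c\ge nP_c/2$ contribute at most $2\Lambda\bar g$ in expectation.

For the remaining slices, use $\|\Psi_c\|^2/n_c\le G_c$, where $G_c=\sum_th_{tt}1_c(U_t)$ has mean $nP_c\bar g$. The event $\{n_c<nP_c/2\}$ has probability at most $4\Var(n_c)/(nP_c)^2$. By the Cauchy--Schwarz inequality and \eqref{eq:Lambda},
\[
\sum_cE[G_c;\,n_c<nP_c/2]\le\sum_c\frac{4\bar g\Var n_c+2(\Var G_c\,\Var n_c)^{1/2}}{nP_c}
\le4\Lambda\bar g+2\Lambda\Big(\frac1n\sum_th_{tt}^2\Big)^{1/2}.
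\]
By \eqref{eq:diag}, the conditional mean of $Q_K$ is at most $C\Lambda\kappa_n^{1/4}V_n$. Hence $Q_K=o_P(\sqrt nV_n)$. \qed

\subsection*{Proof of Theorem~\ref{thm:long}}

Let $\Sigma_W$ and $\Sigma_Y$ be the two correlation matrices. The spectral density of $Y$ is bounded below, so $\Sigma_Y\succeq\sigma^2I$ for some $\sigma\in(0,1)$. We need uniform control of the slice sizes.

\begin{lemma}\label{lem:counts}
Let $(Y_t)\in LM(b)$. Consider at most $n$ deterministic intervals, each of standard normal probability at least $n^{-9/10}$. With probability tending to one, each interval contains between half and twice its expected number of $Y_1,\dots,Y_n$.
\end{lemma}

\begin{proof}
Write $Y_t=S_t+\sigma\varepsilon_t$, where $(S_t)$ is Gaussian with covariance $\Sigma_Y-\sigma^2I$ and the $\varepsilon_t$ are independent standard normal variables. Fix an interval $c$ of probability $P_c$, and put
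\[
\tau(s)=P(s+\sigma\varepsilon_1\in c)+n^{-2},\qquad\Gamma=n^{1/20}+\sum_t\tau(S_t).
\]
We have $\tau'(s)=\sigma^{-1}E[\varepsilon_1;\,s+\sigma\varepsilon_1\in c]$. Splitting at $|\varepsilon_1|=2\sqrt{\log n}$ gives $|\tau'|\le C\sqrt{\log n}\,\tau$. Regard $\log\Gamma$ as a function of a standard Gaussian vector. Its squared gradient is at most
\[
\frac{C\log n}{\Gamma^2}\sum_{s,t}(1+|s-t|)^{-b}\tau(S_s)\tau(S_t)
\le C\log n\Big(\frac{n^{1/40}}\Gamma+n^{-b/40}\Big)\le Cn^{-b/40}\log n,
\]
where we separated the lags below and above $n^{1/40}$ and used $\tau\le2$.

Gaussian concentration now gives $\log E\Gamma-E\log\Gamma=o(1)$. It also gives $|\Gamma/E\Gamma-1|\le1/10$ outside an event of probability $O(\exp(-n^{b/50}))$. Here $E\Gamma=(1+o(1))nP_c$, since $nP_c\ge n^{1/10}$. Given $(S_t)$, the number of observations in $c$ is a sum of independent indicators with mean $\Gamma-n^{1/20}-n^{-1}$. Chernoff's inequality and a union bound complete the proof.
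\end{proof}

Take $U_t=\Phi(Y_t/2)$. In \eqref{eq:score}, $w(y)$ is a multiple of $e^{y^2/8}$, and the scores are Gaussian with variance at most $\sigma^{-2}$. Since $Ee^{3Y_1^2/8}<\infty$, H\"older's inequality gives (F). By Mehler's formula, $|\gamma(s,t)|\le C(1+|s-t|)^{-a}$. As in the proof of Theorem~\ref{thm:short}(a), $V_n$ has a positive limit and (M) holds.

Let $\Pi=I-\mathbf1\mathbf1^{\top}/n$. We use the following fact for $0<d<1$. If a matrix has entries $O((1+|s-t|)^{-d})$, its row and column means are $O(n^{-d})$. The same entrywise bound therefore holds after multiplication by $\Pi$ on both sides. In particular,
\[
|Eh_{st}|=|(\Pi\gamma\Pi)_{st}|\le C(1+|s-t|)^{-a}.
\]

\noindent(i) Let $K=o(\sqrt n)$, and call an interval light if $P_c<n^{-9/10}$. By Lemma~\ref{lem:counts}, with probability tending to one, the other slices contribute at most $2\sum_c\|\Psi_c\|^2/(nP_c)$ to $Q_K$. By independence and \eqref{eq:nu}, this has expectation
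\[
\frac2n\sum_{s,t}Eh_{st}\sum_c\frac{\Cov(1_c(U_s),1_c(U_t))}{P_c}
\le CK+C\sum_{k=1}^nk^{-a-b}=o(\sqrt n).
\]

The light slices contribute at most the sum of $h_{tt}$ over their members. This sum has expectation at most $n\Delta$ times their total probability. The density of $U_t$ at $\Phi(y/2)$ is $2e^{-3y^2/8}$, which is unimodal, and its mean over a light interval is less than $Kn^{-9/10}\le n^{-2/5}$. So all but at most two light intervals lie in the set where the density is below $n^{-2/5}$. That set has probability $O(n^{-8/15})$, by the Gaussian tail bound. The expected contribution is thus $O(n^{7/15})=o(\sqrt n)$, and Theorem~\ref{thm:main}(iii) applies.

\noindent(ii) Let $\tilde X_t$ be $X_t$ clipped to $[-R,R]$, with $R$ so large that $\tilde X_t$ is non-degenerate. Put $\Omega=\sum_{s,t}\Pi_{st}\tilde X_s1\{Y_t>0\}$. If $c$ is the upper of the two slices for $K=2$, and $F_c,F_n$ are the distribution functions of $\mu_c,\mu_n$, then $\Omega=-n_c\int_{-R}^R(F_c-F_n)$. The Cauchy--Schwarz inequality gives
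\begin{equation}\label{eq:Omega}
Q_2^R\ge\Omega^2/(Rn).
\end{equation}

We isolate the first Hermite components, as in \citet{taqqu1975}. Write
\[
\tilde X_t-E\tilde X_t=\alpha_1W_t+x_t,\qquad1\{Y_t>0\}-\tfrac12=\alpha_2Y_t+y_t .
\]
Monotonicity gives $\alpha_1\alpha_2\ne0$. The covariances of $(x_t)$ and $(y_t)$ at lag $k$ are $O((1+k)^{-2a})$ and $O((1+k)^{-2b})$. Since $a+b\le1/2$, both $2a+b$ and $a+2b$ are less than one. Independence and the fact about $\Pi$ give
\[
E\big(\Omega-\alpha_1\alpha_2W^{\top}\Pi Y\big)^2=O(n^{2-2a-b}+n^{2-a-2b})=o(n^{2-a-b}).
\]

Let $\Theta_{st}=\int_{-1/n}^{1/n}\cos\{(s-t)\omega\}\,d\omega$. The lower bounds on the spectral densities give $\Sigma_W\succeq cn^{1-a}\Theta\succeq0$ and $\Sigma_Y\succeq cn^{1-b}\Theta$. Hence
\[
E(W^{\top}\Pi Y)^2=\tr(\Pi\Sigma_W\Pi\Sigma_Y)\ge c^2n^{2-a-b}\tr\{(\Pi\Theta\Pi)^2\}.
\]
The last trace converges to the squared $L^2([0,1]^2)$ norm of the doubly centered kernel $2\sin(u-u')/(u-u')$. This limit is positive, because the kernel is not a function of $u$ plus a function of $u'$.

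A quadratic polynomial $G$ in Gaussian variables satisfies $P(|G|\le\epsilon\|G\|_2)\le C\sqrt\epsilon$ \citep{carbery2001}. So $n^{2-a-b}/\Omega^2$ is bounded in probability. By \eqref{eq:Omega}, $Q_2^R/\sqrt n$ is bounded away from zero in probability if $a+b=1/2$, and tends to infinity if $a+b<1/2$. Apply parts (ii) and (iv) of Theorem~\ref{thm:main}. \qed

\subsection*{Proof of Theorem~\ref{thm:xi}}

Replace each $X_t$ by its rank divided by $n$. Then $DDC_n=\xi_n$, $V_n^2\to2/45$ and $\hat\Delta_n\to1/3$, and (M) holds. This proves (i).

For (ii) and (iii), let $F_n$ and $F_c$ be the empirical distribution functions of the original $X_t$, and put
\[
\mathcal Q(u)=2\sum_cn_c\{F_c(u-)-F_n(u-)\}^2 .
\]
The value of $Q_K$ is $\int\mathcal Q\,dF_n$ for the ranks and $\int\mathcal Q\,dF$ for the variables $F(X_t)$. The proofs of Theorems~\ref{thm:short}(a) and~\ref{thm:long} bound the second quantity, so it suffices to compare the two.

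Divide the line into $L=\lceil n^{3/10}\rceil$ intervals of equal $F$-probability. With probability tending to one, each has empirical probability between $1/(2L)$ and $2/L$. In case (iii), this is Lemma~\ref{lem:counts} applied to $(W_t)$. In case (ii), it follows from
\[
\sup|F_n-F|^3\le3\int(F_n-F)^2dF=O_P(1/n).
\]

Work on this event. Let $u'$, $u$ and $u''$ lie in three consecutive intervals, taking $u'=-\infty$ or $u''=\infty$ at the ends. The monotonicity of $F_c$ and $F_n$ gives
\[
\mathcal Q(u)\le3\mathcal Q(u')+3\mathcal Q(u'')+96n/L^2 .
\]
Average $u$ over its interval under one of $F_n$ and $F$, average $u'$ and $u''$ under the other, and sum over the intervals. Each of $\int\mathcal Q\,dF_n$ and $\int\mathcal Q\,dF$ is then at most $C$ times the other plus $Cn^{2/5}$. Since $n^{2/5}=o(\sqrt n)$, the upper and lower bounds carry over to the ranks. \qed

\subsection*{Proof of Proposition~\ref{prop:power}}

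\noindent(i) By the ergodic theorem, $V_n$ has a positive limit and (M) holds. The dyadic intervals generate the Borel sets, so for some fixed $K$ the vector $\bX_1$ is not independent of its slice label. Some conditional law of $\bX_1$ is then at positive energy distance from its marginal law. By the ergodic theorem and bounded convergence, $Q_K^R/n$ has a positive limit for large $R$. Apply Theorem~\ref{thm:main}(iv).

\noindent(ii) Proposition~\ref{prop:F}(i) gives (F), and $V_n$ has a positive limit. With $R=1$, the variable in \eqref{eq:Omega} is $\Omega=n\{\Phi(\theta_n)-1/2\}+O_P(\sqrt n)$. The first claim follows from Theorem~\ref{thm:main}(iv).

For the second claim, fix $x\in\{-1,1\}^n$ with $|\sum_tx_t|\le n/2$. Consider the null model
\[
X_t=x_t,\qquad Y_t=\zeta\theta_nx_t+\varepsilon_t,
\]
where $\zeta$ is a single independent random sign. Condition (M) holds, (F) follows by conditioning on $\zeta$, and the $Y_t$ have a common law. For $s\ne t$ and any interval $c$,
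\[
|\Cov(1_c(Y_s),1_c(Y_t))|=\{E[\tanh(\theta_nY_1);\,Y_1\in c]\}^2 .
\]
Hence $\nu(s,t)\le E\tanh^2(\theta_nY_1)\le2\theta_n^2$, and $\max_s\sum_{t\ne s}\nu(s,t)=o(\sqrt n)$. Every sequence of these models is therefore covered by Theorem~\ref{thm:short}(b), so the test has rejection probability at most $\alpha+o(1)$ uniformly in $x$. Averaging the model over all $x\in\{-1,1\}^n$ gives exactly $(P_{\theta_n}+P_{-\theta_n})/2$, and the excluded vectors $x$ have total probability $o(1)$. \qed

\end{document}
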